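# Network Lasso Bandits When Most Edges Are Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Lasso policy serves the users of a contextual bandit greedily, after penalizing the total variation of their preference vectors over a graph. Its existing analysis requires few edges between clusters. We ask how many such wrong edges it can really tolerate. For isotropic contexts, we prove that its regret is logarithmic on every graph and find the exact leading coefficient. For independent isotropic cluster preferences, in logarithmic dimension or higher, this coefficient has a sharp threshold. Suppose that each user has $a$ neighbours in an edge-transitive cluster of topological centrality $c$, and $b$ neighbours scattered over other clusters. If $b<ac$, the coefficient is essentially within a factor $1/(1-b/(ac))$ of the best achievable with known clusters. A clique of $n$ users thus tolerates up to $n^2$ wrong edges per user, and a large three-dimensional torus tolerates 23. In both cases, beyond the threshold, the policy pays a constant fraction of the regret of independent learning.

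## 1 Introduction

A recommender system can learn faster by sharing data between users with the same taste, and a social graph suggests who those users are. The paper *Network Lasso Bandits* [NLB] proposes a policy that uses such a graph without estimating clusters. It fits all preference vectors by the Network Lasso [Hallac et al., 2015] and then acts greedily. Its regret theorem has order $\sqrt T$ in the horizon. It assumes that the total weight of the edges between clusters is negligible compared with the square root of the clusters' topological centrality.

Yet a user may have a few like-minded friends and many unrelated acquaintances. The policy never deletes an edge, so each acquaintance pulls on her estimate forever. *How many wrong edges can a user have before the policy stops pooling her cluster's data?*

One might expect pooling to fail once wrong edges outnumber right ones, and for the estimation error we confirm this. Regret behaves differently. The pull of a wrong edge has a component along the user's own preference vector. These components add up, but they only shorten the estimate, which does not change the chosen arm. The remaining components are nearly orthogonal to each other, so $b$ of them have total size of order $\sqrt b$. They act as extra noise, which the cluster can average out.

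Our contributions are the following.

- We compute the regret on every weighted graph, up to a term bounded in the horizon (Theorem 1).
- For isotropic preferences, we bound the leading coefficient from both sides by deterministic flow problems, in which the boundary enters through Euclidean norms (Theorem 2).
- For scattered boundaries, we find the optimally tuned coefficient for every cluster shape. For edge-transitive shapes, the threshold is degree times topological centrality (Theorem 3).
- Well below the threshold, no policy has an appreciably smaller coefficient, even if it knows the clusters (Theorem 4). A bound on the estimation error cannot reveal this (Proposition 1).

Section 2 reviews earlier work. Sections 3 and 4 give the model and the policy. Section 5 states the results, and Section 6 evaluates them on three families of graphs. All proofs are in the appendix.

## 2 Related work

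**Network Lasso and convex clustering.** The flow conditions of Jung et al. [2018] and SarcheshmehPour et al. [2021] protect against the least favourable pull of the boundary. Sun et al. [2021] prove recovery of clusters that are cliques, under an $\ell_1$ condition on the boundary weights. For the networks of Section 5.4 their condition reads $b<n/2$, and it covers arbitrary cluster centres. For isotropic centres we obtain the sharp threshold $b=n^2$. Rosen and Xu [2026] give sufficient conditions for consistent estimation as the number of wrong edges grows. Fused clusters were characterized through flows by Chiquet et al. [2017] and Dunlap and Mourrat [2024]. Wang et al. [2023] apply random projections to convex clustering, and our upper bound uses a related idea on the dual flow. The electrical flow of Corollary 1 is the device used by Hütter and Rigollet [2016] for scalar signals.

**Greedy contextual bandits.** Greedy policies have logarithmic or polylogarithmic regret under diverse contexts [Bastani et al., 2021, Kim and Oh, 2024]. Singhvi et al. [2026] compute the exact Bayes regret of a single high-dimensional Gaussian bandit. We know of no earlier exact regret formula for a policy regularized by total variation. Our limit problem is of the type introduced by Knight and Fu [2000], and its dual form follows the low-noise analysis of Oymak and Hassibi [2016]. Theorem 4 adapts the van Trees method [Gill and Levit, 1995], which Goldenshluger and Zeevi [2013] applied to bandits.

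**Clustering of bandits.** Algorithms in the line of Gentile et al. [2014] test edges and delete the wrong ones. Our threshold does not apply to them. It measures how far a policy gets while keeping every edge.

## 3 Problem setting

The $N$ users are the vertices of a graph with weights $w_{uv}\ge0$ and maximum weighted degree $D$. At round $t$, a uniformly random user $m(t)$ arrives with a set $\mathcal A(t)$ of $K\ge2$ arms in $\mathbb R^d$, where $d\ge3$. The learner chooses $x(t)\in\mathcal A(t)$ and observes $y(t)=\langle\theta_{m(t)},x(t)\rangle+\eta(t)$. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathrm{reg}(t),\qquad \mathrm{reg}(t)=\mathbb E\max_{x\in\mathcal A(t)}\langle\theta_{m(t)},x-x(t)\rangle .$$

We write $\bar t=t/N$ and $\bar T=T/N$, and $\Theta$ is the matrix with rows $\theta_v$.

**Assumption 1 (Isotropic contexts).** Arms are uniform on the unit sphere and $\eta(t)\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. All users, arms and noise variables are drawn independently.

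**Assumption 2 (Piecewise constant signal).** A partition $\mathcal P$ splits the users into $k$ connected clusters of size at most $n$. The users of a cluster $\mathcal C$ share a unit vector $\theta_{\mathcal C}$, and these vectors are distinct.

The edges between clusters form the boundary $\partial\mathcal P$. We let $b$ be the largest total weight of boundary edges at one user. From Section 5.3 on, we also assume the following and average the regret over $\Theta$.

**Assumption 3 (Isotropic preferences).** The vectors $\theta_{\mathcal C}$ are independent and uniform on the unit sphere.

## 4 Algorithm

We study the policy of [NLB] with $\alpha(t)=\alpha_0\sigma/\sqrt t$. This is their schedule with the confidence parameter set to $\delta\equiv1$.

> **Algorithm 1: Network Lasso policy.** Start from $\hat\Theta(0)=0$. At round $t$:
>
> 1. Let $\hat\omega_v(t-1)$ be the direction of $\hat\theta_v(t-1)$, or a fixed unit vector if that estimate is zero.
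> 2. Play the arm maximizing $\langle\hat\omega_{m(t)}(t-1),x\rangle$ and observe $y(t)$.
> 3. Let $\hat\Theta(t)$ be any measurably chosen minimizer of
> $$\frac1{2t}\sum_{i\le t}\big(\langle\tilde\theta_{m(i)},x(i)\rangle-y(i)\big)^2+\alpha(t)\sum_{\{u,v\}}w_{uv}\|\tilde\theta_u-\tilde\theta_v\|.$$

The choice $\alpha_0=0$ is independent learning.

## 5 Analysis

### 5.1 Notation and definitions

Let $x$ be the arm maximizing $\langle\omega,\cdot\rangle$ for a unit vector $\omega$, and let $\mu_j=\mathbb E\langle\omega,x\rangle^j$. Put $s=(1-\mu_2)/(d-1)$ and $\rho=\mu_2/s$. Rotation invariance gives

$$\mathbb Ex=\mu_1\omega,\qquad \mathbb Exx^\top=sH(\omega),\qquad H(\omega):=I+(\rho-1)\omega\omega^\top. \tag{1}$$

We have $\rho\ge1$, with equality for $K=2$, and $\rho=O(\log K)$ once $d\ge C\log K$ (Lemma 3). The letter $C$ denotes absolute constants. We rescale the regularization parameter and define a unit of regret:

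$$\lambda:=\alpha_0\sqrt{\frac N{1-\mu_2}},\qquad R_1:=\frac{\mu_1\sigma^2(d-1)^2}{2(1-\mu_2)}.$$

For a cluster $\mathcal C$ we use the following objects, dropping the subscript when it is clear.

- $H_{\mathcal C}=H(\theta_{\mathcal C})$ and $P_{\mathcal C}=I-\theta_{\mathcal C}\theta_{\mathcal C}^\top$ act on $\mathbb R^d$.
- $J=\mathbf 1\mathbf 1^\top/|\mathcal C|$ and $Q=I-J$ act on $\mathbb R^{\mathcal C}$.
- $B_{\mathcal C}$ has a row $w_{uv}(e_u-e_v)^\top$ for each edge inside $\mathcal C$, and $L_{\mathcal C}=B_{\mathcal C}^\top B_{\mathcal C}$.
- $W_{\mathcal C}$ has entries $w(v,\mathcal C')$, the total weight between $v\in\mathcal C$ and a cluster $\mathcal C'\ne\mathcal C$.

A *flow* is a matrix with one row per edge inside $\mathcal C$, each of norm at most one. For a matrix $Z$ with rows $z_v$, $v\in\mathcal C$, the total variation inside $\mathcal C$ is

$$\|Z\|_{\mathcal C}=\sum_{\{u,v\}\subset\mathcal C}w_{uv}\|z_u-z_v\|=\max_{U\text{ flow}}\langle B_{\mathcal C}^\top U,Z\rangle .$$

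**Definition 1 (Effective number of tasks).** Let

$$\mathcal Z_{\mathcal C}(Y)=\arg\min_Z\ \tfrac12\langle ZH_{\mathcal C},Z\rangle-\langle Y,Z\rangle+\lambda\|Z\|_{\mathcal C}.$$

Let $G_{\mathcal C}$ have independent rows $g_v\sim\mathcal N(0,H_{\mathcal C}/(d-1))$. Let $F_{\mathcal C}$ have rows $f_v=\sum_{u\notin\mathcal C}w_{uv}\frac{\theta_v-\theta_u}{\|\theta_v-\theta_u\|}$. With $Z^*_{\mathcal C}=\mathcal Z_{\mathcal C}(G_{\mathcal C}-\lambda F_{\mathcal C})$, define

$$N_{\rm eff}(\lambda,\Theta)=\sum_{\mathcal C}\mathbb E\|Z^*_{\mathcal C}P_{\mathcal C}\|_F^2 .$$

Its mean under Assumption 3 is $\overline N_{\rm eff}(\lambda)$.

### 5.2 Exact regret

**Theorem 1 (Regret on every graph).** *Let $\chi=\sum_{\{u,v\}\in\partial\mathcal P}w_{uv}/\|\theta_u-\theta_v\|$. There is a universal polynomial $\Pi$ in $n,d,\rho,D,\lambda,\sigma,1/\sigma$ such that, under Assumptions 1 and 2 and for all $t,T\ge N$,*

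$$\big|t\,\mathrm{reg}(t+1)-R_1N_{\rm eff}\big|\le\Pi\,(N+\chi)\sqrt{\frac{\log(e\bar t)}{\bar t}},\qquad \big|\mathcal R(T)-R_1N_{\rm eff}\log\bar T\big|\le\Pi\,(N+\chi).$$

*Under Assumption 3, the averaged regret obeys the same bounds with $\overline N_{\rm eff}$ in place of $N_{\rm eff}$ and $ND$ in place of $\chi$.*

Independent learning has $N_{\rm eff}=N$, and one greedy learner per true cluster pays for $k$ tasks. The polynomial $\Pi$ does not involve $N$. The averaged per-round formula is therefore accurate after a number of visits per user that depends only on local quantities.

The proof rotates each action set so that the chosen arm becomes the optimal one, which couples the adaptive data to an i.i.d. sample. The projection $P_{\mathcal C}$ appears because regret depends only on the direction of the estimate.

### 5.3 The cost of the boundary

**Definition 2 (Residual).** For a matrix $M$ with rows indexed by $\mathcal C$, let

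$$\mathrm{Res}_{\mathcal C}(M,\lambda)=\min_{U\text{ flow}}\|M-\lambda B_{\mathcal C}^\top U\|_F^2 .$$

We apply it to the block matrices $M_{\mathcal C}=\big[\,I,\ \tfrac\lambda{\sqrt2}W_{\mathcal C}\big]$ and $M^+_{\mathcal C}=\big[\,M_{\mathcal C},\ \tfrac\lambda{\sqrt2}QW_{\mathcal C}\mathbf 1\big]$.

**Theorem 2 (Deterministic bounds).** *For every graph, every $\lambda\ge0$ and every $d\ge3$,*

$$\overline N_{\rm eff}(\lambda)\ge\sum_{\mathcal C}\mathrm{Res}_{\mathcal C}(M_{\mathcal C},\lambda).$$

*If $\varepsilon\in(0,1]$ and $d\ge C\rho\,\varepsilon^{-2}\log\big(2n(1+\lambda b)/\varepsilon\big)$, then*

$$\overline N_{\rm eff}(\lambda)\le(1+\varepsilon)\sum_{\mathcal C}\mathrm{Res}_{\mathcal C}\Big(M^+_{\mathcal C},\frac\lambda{1+\varepsilon}\Big).$$

Each neighbouring cluster contributes one column to $M_{\mathcal C}$, just as each user's noise does. The extra column of $M^+_{\mathcal C}$ vanishes when the users of $\mathcal C$ have equal boundary weight, however large it is. If this holds in every cluster, the two bounds meet as $\varepsilon\to0$.

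**Corollary 1 (Euclidean boundary).** *With a sum over ordered pairs of clusters,*

$$\overline N_{\rm eff}(\lambda)\ge k+\frac{\lambda^2}2\sum_{\mathcal C\ne\mathcal C'}\frac{w(\mathcal C,\mathcal C')^2}{|\mathcal C|}.$$

*Suppose that $\lambda>0$, that $d$ is as in Theorem 2, and that every row of every $B_{\mathcal C}L_{\mathcal C}^\dagger M^+_{\mathcal C}$ has norm at most $\lambda/(1+\varepsilon)$. Then $\overline N_{\rm eff}(\lambda)$ is at most $1+\varepsilon$ times this bound.*

### 5.4 A sharp threshold

Let $\Gamma$ be a connected unweighted graph on $n\ge2$ vertices, with Laplacian $L$. A *$(\Gamma,b)$-network* is an unweighted graph in which:

- every cluster induces a copy of $\Gamma$;
- every user has exactly $b\ge1$ boundary edges;
- at most one edge joins any two clusters.

For example, take $nb+1$ clusters, join each pair once, and share the endpoints equally among the users.

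Let $a$ be the average degree of $\Gamma$. Let $c=n/\operatorname{tr}L^\dagger$ be the harmonic mean of its topological centrality indices $1/L^\dagger_{vv}$. For vertex-transitive $\Gamma$, this is the index $c_{\mathcal G}(\mathcal C)$ of [NLB]. Define

$$n^*(\Gamma,b)=\max_{0\neq\Phi\in\mathbb R^{n\times n}}\frac{(\operatorname{tr}\Phi)^2-\frac2b\|\Phi\|_\Gamma^2}{\|\Phi\|_F^2}\in[1,n],\qquad \Lambda(r,\tau)=\lambda_{\max}\begin{pmatrix}1&\sqrt r\\ \sqrt r&r(1-1/\tau)\end{pmatrix}.$$

**Theorem 3 (Threshold).** *Consider a $(\Gamma,b)$-network and put $\tau=b/(ac)$.*

*(i) For all $\lambda$ and $d$, we have $\overline N_{\rm eff}(\lambda)\ge k\,n^*(\Gamma,b)$. If $\varepsilon\in(0,1]$ and $d\ge C\rho\,\varepsilon^{-2}\log(nb/\varepsilon)$, then some $\lambda$ depending only on $(\Gamma,b,\varepsilon)$ gives*

$$\overline N_{\rm eff}(\lambda)\le(1+\varepsilon)\,k\,n^*\big(\Gamma,(1+\varepsilon)^2b\big).$$

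*(ii) Let $r=(\operatorname{tr}L^\dagger)^2/\|L^\dagger\|_F^2$. For every $\kappa>0$,*

$$n^*\ge\Lambda(r,\tau)\ge r(1-1/\tau),\qquad n^*\ge\kappa\Big(\operatorname{tr}(L+\kappa I)^{-1}-\frac{na}b\Big).$$

*(iii) If $\Gamma$ is edge-transitive, then $n^*\le\Lambda(n-1,\tau)$. In particular, $n^*\le1/(1-\tau)$ when $\tau<1$.*

*Parts (ii) and (iii) hold for all real $b>0$.*

Thus $n^*$ is the number of tasks for which an optimally tuned cluster pays. Along edge-transitive graphs with $r\to\infty$ and $\tau$ fixed, it converges to $1/(1-\tau)$ if $\tau<1$ and diverges otherwise. The topological centrality, which enters [NLB] through a sufficient condition, therefore locates the transition exactly.

### 5.5 Lower bounds

**Theorem 4 (All policies).** *Under Assumptions 1–3, every policy, even one that knows $\mathcal P$, has averaged regret at least*

$$(1-\mu_2)\,R_1\sum_{\mathcal C}\log\Big(1+\frac{|\mathcal C|\,\bar T}{\sigma^2(d-1)^2}\Big).$$

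Note that $\mu_2=\rho/(d-1+\rho)$. Suppose that $\Gamma$ is edge-transitive, $b\ll ac$ and $d\gg\rho\log(nb)$. By Theorems 1, 3 and 4, the tuned Network Lasso policy then attains the optimal coefficient of $\log T$ up to a factor $1+o(1)$.

The proof of Theorem 1 also shows that the rescaled estimation error converges in law to $Z^*$. For independent learning, its mean squared norm is $N(1+O(1/d))$.

**Proposition 1 (Estimation does not improve).** *On a $(\Gamma,b)$-network, for every $\lambda$,*

$$\sum_{\mathcal C}\mathbb E\|Z^*_{\mathcal C}\|_F^2\ge N\,\frac{b^2}{b^2+2\rho^2a^2}.$$

In the range $\rho a\ll b\ll ac$, the graph therefore divides the regret coefficient by $n$ while giving essentially no gain in estimation. An oracle inequality for $\|\hat\Theta-\Theta\|_F$ cannot detect this regime.

## 6 Examples

**Corollary 2 (Cliques).** *For the complete graph on $n$ vertices, $ac=n^2$ and $n^*=\Lambda(n-1,b/n^2)$. As $n\to\infty$ with $\tau=b/n^2$ fixed:*

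| Wrong edges per user | Tasks paid for per cluster |
|---|---|
| $b<n^2$ | $n^*\to1/(1-\tau)$ |
| $b=n^2$ | $n^*\sim\sqrt n$ |
| $b>n^2$ | $n^*\sim(1-1/\tau)\,n$ |

For instance, give each user 99 right neighbours and 5000 wrong ones. In high dimension, her cluster of 100 users pays for fewer than two tasks.

**Corollary 3 (Lattices).** *Let $\Gamma$ be the $j$-dimensional discrete torus with side tending to infinity. Let $\pi_j$ be the return probability of simple random walk on $\mathbb Z^j$, and put $b_j=4j^2(1-\pi_j)$. For fixed $b<b_j$, $n^*$ stays bounded. For fixed $b>b_j$, $n^*$ is at least a constant multiple of $n$.*

By Pólya's theorem, $b_1=b_2=0$. One wrong edge per user thus limits a large cycle or two-dimensional torus to a constant-factor gain. Since $\pi_3=0.3405\ldots$ [Watson, 1939], we have $b_3=23.74\ldots$

The last example is the graph model used in the experiments of [NLB], here with unit weights and equal cluster sizes.

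**Corollary 4 (Stochastic block model).** *Take $k$ clusters of size $n$, with edge probability $p$ inside clusters and $q$ between them. Put $\bar a=pn$ and $\bar b=qn(k-1)$. Suppose that $N\to\infty$, $d\gg\rho\log N$ and*

$$\bar a^2\gg\log^2N+\bar b\,(\log N+qn^2).$$

*Then $\overline N_{\rm eff}(8/\bar a)/k\to1$ in probability over the graph.*

The condition holds for $p=1/2$, $k=n^3$ and $q=n^{-5/2}$. Only a fraction of order $n^{-1/2}$ of the edges is then right.

## 7 Conclusion and future perspectives

The Network Lasso policy does not need a sparse boundary when preferences are isotropic and wrong edges are spread over many clusters. Its regret ignores the common shrinkage that these edges cause. For edge-transitive clusters, what remains can be averaged out until the number of wrong edges per user reaches degree times topological centrality. Two cases remain open: anisotropic contexts, where shrinkage also turns the estimate, and the early rounds in which each user has fewer than $d$ observations.

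## References

[NLB] Anonymous. Network Lasso Bandits. Manuscript.

H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

J. Chiquet, P. Gutierrez, G. Rigaill. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.*, 2017.

A. Dunlap, J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *JMLR*, 2024.

C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.

R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

A. Goldenshluger, A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

D. Hallac, J. Leskovec, S. Boyd. Network lasso: clustering and optimization in large graphs. *KDD*, 2015.

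D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

A. Jung, N. Tran, A. Mara. When is network lasso accurate? *Front. Appl. Math. Stat.*, 2018.

S.-J. Kim, M.-H. Oh. Local anti-concentration class: logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

K. Knight, W. Fu. Asymptotics for lasso-type estimators. *Annals of Statistics*, 2000.

S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

S. Rosen, J. Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673, 2026.

Y. SarcheshmehPour, Y. Tian, L. Zhang, A. Jung. Clustered federated learning via generalized total variation minimization. arXiv:2105.12769, 2021.

P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

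M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

D. Sun, K.-C. Toh, Y. Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. *JMLR*, 2021.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Z. Wang, Y. Yuan, J. Ma, T. Zeng, D. Sun. Randomly projected convex clustering model. arXiv:2303.16841, 2023.

G. N. Watson. Three triple integrals. *Quart. J. Math.*, 1939.

## A Helper results

We use four published results.

**(F1)** [Burkholder, 1973] Real martingale differences satisfy
$$\mathbb E\Big(\sum X_i\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E[X_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum\mathbb EX_i^4.$$

**(F2)** [Hsu et al., 2012] Suppose that $X\in\mathbb R^m$ has variance proxy $\varsigma^2$, meaning $\mathbb Ee^{\langle y,X\rangle}\le e^{\varsigma^2\|y\|^2/2}$ for all $y$. Then $\|X\|\le\varsigma(\sqrt m+\sqrt{2x})$ with probability at least $1-e^{-x}$. We also recall that a uniform unit vector of $\mathbb R^m$ has variance proxy $1/m$.

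**(F3)** [Tropp, 2012] Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose mean is $\mu I$. Its least eigenvalue is below $\mu/2$ with probability at most $me^{-\mu/(8R)}$. A sum of independent centred vectors of $\mathbb R^m$, of norm at most $R$ and total variance $V$, has norm above $x$ with probability at most $(m+1)e^{-x^2/(2V+2Rx/3)}$.

**(F4)** [Sion, 1958] For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and the supremum commute.

**Lemma 1 (The limit problem).**

*(a) $Z=\mathcal Z_{\mathcal C}(Y)$ if and only if $ZH=Y-\lambda B^\top U$ for a flow $U$ with $\langle B^\top U,Z\rangle=\|Z\|_{\mathcal C}$.*

*(b) $\mathcal Z_{\mathcal C}$ is 1-Lipschitz in Frobenius norm.*

*(c) Adding a multiple of $\mathbf 1\theta_{\mathcal C}^\top$ to $Y$ does not change $\mathcal Z_{\mathcal C}(Y)P$.*

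*(d) $\|\mathcal Z_{\mathcal C}(Y)\|_F\le\|Y-\lambda B^\top U'\|_F$ for every flow $U'$.*

*Proof.* Part (a) is the optimality condition. Part (b) holds because $H\succcurlyeq I$ makes the objective 1-strongly convex. For (c), adding $x\mathbf 1\theta_{\mathcal C}^\top$ to $Y$ and $(x/\rho)\mathbf 1\theta_{\mathcal C}^\top$ to $Z$ preserves (a). For (d), part (a) gives
$$\|Z\|_F^2\le\langle ZH,Z\rangle=\langle Y,Z\rangle-\lambda\|Z\|_{\mathcal C}\le\langle Y-\lambda B^\top U',Z\rangle.\qquad\square$$

**Lemma 2 (The residual).** *We have*

$$\sqrt{\mathrm{Res}_{\mathcal C}(M,\lambda)}=\max_{\|\Phi\|_F\le1}\ \langle M,\Phi\rangle-\lambda\|\Phi\|_{\mathcal C}.$$

*The residual is at least $\|JM\|_F^2$, and it depends on $M$ only through $MM^\top$.*

*Proof.* Write the Frobenius norm as a maximum over $\Phi$ and apply (F4). The lower bound follows from $JB^\top=0$. If $M'M'^\top=MM^\top$, then $M'=MO$ for a partial isometry $O$, and $UO$ is a flow whenever $U$ is. Hence $\mathrm{Res}(M',\lambda)\le\mathrm{Res}(M,\lambda)$, and equality follows by symmetry. $\square$

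**Lemma 3 (The constant $\rho$).** *We have $\rho\ge1$, with equality for $K=2$. If $d\ge C\log K$, then $\rho=O(\log K)$.*

*Proof.* Fix $y\ge0$, and let $p\le1/2$ be the probability that one coordinate of a uniform arm exceeds $y$. The greedy arm has $|\langle\omega,x\rangle|>y$ with probability $1-(1-p)^K+p^K$. This is nondecreasing in $K$ and equals $2p$ at $K=2$. Hence $\mu_2\ge1/d$, with equality for $K=2$. The subgaussian maximal inequality gives $\mu_2=O(\log K/d)$. $\square$

## B Proofs of the claims

### B.1 Exact regret (Theorem 1)

We write $\lesssim$ for inequalities up to a polynomial of the kind allowed in the theorem, and $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$. Let $\mathcal F_i$ be the history up to the end of round $i$. Fix $t\ge N$ and put $\ell=\log(e\bar t)$. Let
$$\Delta_v(i)=\hat\theta_v(i)-\theta_v,\qquad \delta_v(i)=\min(\|\Delta_v(i)\|,2),$$
where we omit the argument when $i=t$.

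If $\gamma$ is a subgradient of the Euclidean norm at $x$, and $y\ne0$, then

$$\big\|\gamma-y/\|y\|\big\|\le\min\big(2,\ 2\|x-y\|/\|y\|\big). \tag{2}$$

In particular, $\|\hat\omega_v(i)-\theta_v\|\le2\delta_v(i)$.

**Step 1: a first rate.** Let $A_v=\sum x(i)x(i)^\top$ and $S_v=\sum\eta(i)x(i)$, summing over the rounds $i\le t$ with $m(i)=v$. By (1), the compensator of $A_v$ is

$$V_v=\frac sN\sum_{i\le t}H(\hat\omega_v(i-1))\succcurlyeq s\bar t\,I.$$

The entries of $A_v-V_v$ and of $S_v$ are martingales. Their increments have conditional second and fourth moments $\lesssim1/N$. By (F1),

$$\|A_v-V_v\|_{L^4}+\|S_v\|_{L^4}\lesssim\sqrt{\bar t}. \tag{3}$$

Since $1/s=d-1+\rho$, Markov's inequality shows that the event $\Omega_v=\{A_v\succcurlyeq\frac12s\bar tI\}$ fails with probability $\lesssim\bar t^{-2}$.

Put $\beta=\sigma\sqrt{(d-1)s\bar t}$, so that $t\alpha(t)=\lambda\beta$. The optimality condition in Algorithm 1 is

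$$A_v\Delta_v=S_v-\lambda\beta\sum_uw_{uv}\gamma_{vu}, \tag{4}$$

where $\gamma_{vu}=-\gamma_{uv}$ is a subgradient of the norm at $\hat\theta_v-\hat\theta_u$. By (3), the right side has $L^4$ norm $\lesssim\sqrt{\bar t}$. Therefore

$$\|\Delta_v\mathbb 1_{\Omega_v}\|_{L^4}\lesssim\bar t^{-1/2},\qquad \|\delta_v(i)\|_{L^4}\lesssim(1+i/N)^{-1/2}\quad\text{for all }i\ge0. \tag{5}$$

The second bound is trivial for $i<N$. For $i\ge N$, it follows from the first bound and the estimate of $\mathbb P(\Omega_v^c)$, both taken at time $i$. Inserting it into the definition of $V_v$ and using (3) gives

$$\|A_v/(s\bar t)-H(\theta_v)\|_{L^4}\lesssim\bar t^{-1/2}. \tag{6}$$

**Step 2: removing adaptivity.** Let $O_i$ be a plane rotation taking $\hat\omega_{m(i)}(i-1)$ to $\theta_{m(i)}$, chosen as a function of $\mathcal F_{i-1}$ and $m(i)$. The operator norm of $O_i-I$ is the distance between these two vectors. Put $\tilde x(i)=O_ix(i)$.

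The vector $\tilde x(i)$ is the best arm for $\theta_{m(i)}$ in $O_i\mathcal A(i)$. Given $\mathcal F_{i-1}$ and $m(i)$, that set consists of $K$ independent uniform arms. Hence the triples $(m(i),\tilde x(i),\eta(i))$ are i.i.d., and $\eta(i)$ is independent of the other two entries.

Define $\tilde A_v$ and $\tilde S_v$ using $\tilde x$ in place of $x$. By independence,
$$\|\tilde A_v/(s\bar t)-H(\theta_v)\|_{L^2}\lesssim\bar t^{-1/2}.$$
By orthogonality of martingale increments and (5),
$$\mathbb E\|S_v-\tilde S_v\|^2\le\frac{4\sigma^2}N\sum_{i\le t}\mathbb E\,\delta_v(i-1)^2\lesssim\ell .$$

Given all pairs $(m(i),\tilde x(i))$, the vectors $\tilde S_v$ are independent with laws $\mathcal N(0,\sigma^2\tilde A_v)$. On an enlarged probability space we may thus write $\tilde S_v=\sigma\tilde A_v^{1/2}\tilde g_v$. Here the $\tilde g_v$ are independent standard Gaussian vectors, independent of those pairs. Put $g_v=H(\theta_v)^{1/2}\tilde g_v/\sqrt{d-1}$.

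For $X\succcurlyeq0$ and $H\succcurlyeq I$, the matrix $E=X^{1/2}-H^{1/2}$ satisfies $X-H=X^{1/2}E+EH^{1/2}$. Pairing with $E$ gives $\|E\|_F\le\|X-H\|_F$. Applying this to $X=\tilde A_v/(s\bar t)$, we obtain

$$\|S_v/\beta-g_v\|_{L^2}\lesssim\sqrt{\ell/\bar t}. \tag{7}$$

**Step 3: identifying the limit.** Fix a cluster $\mathcal C$ and let $\Omega=\bigcap_{v\in\mathcal C}\Omega_v$. Let $Z$ have rows $z_v=s\bar t\Delta_v/\beta$. Inside $\mathcal C$, the difference $\hat\theta_v-\hat\theta_u$ is a positive multiple of $z_v-z_u$. So (4) and Lemma 1(a) give $Z=\mathcal Z_{\mathcal C}(Y)$, where $Y$ has rows

$$y_v=\frac{S_v}\beta-\lambda\sum_{u\notin\mathcal C}w_{uv}\gamma_{vu}-\Big(\frac{A_v}{s\bar t}-H_{\mathcal C}\Big)z_v .$$

On a boundary edge, (2) and $\|\theta_v-\theta_u\|\le2$ give

$$\Big\|\gamma_{vu}-\frac{\theta_v-\theta_u}{\|\theta_v-\theta_u\|}\Big\|\le\frac{2(\delta_u+\delta_v)}{\|\theta_v-\theta_u\|}.$$

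Let $\chi_{\mathcal C}$ be the part of $\chi$ due to edges leaving $\mathcal C$. Combining (5)–(7), Hölder's inequality and Lemma 1(b),

$$\|(Z-Z^*_{\mathcal C})\mathbb 1_\Omega\|_{L^2}\lesssim(1+\chi_{\mathcal C})\sqrt{\ell/\bar t}. \tag{8}$$

Moreover, $\|Z\mathbb 1_\Omega\|_{L^4}\lesssim1$ by (5), and $\|Z^*_{\mathcal C}\|_{L^4}\lesssim1$ by Lemma 1(d) with $U'=0$.

**Step 4: regret.** By (1),

$$\mathrm{reg}(t+1)=\frac{\mu_1}{2N}\sum_v\mathbb E\|\hat\omega_v(t)-\theta_v\|^2 .$$

For $v\in\mathcal C$ we have
$$\big|\,\|\hat\omega_v-\theta_v\|^2-\|P_{\mathcal C}\Delta_v\|^2\big|\le C\|\Delta_v\|^3.$$
This is Taylor's formula when $\|\Delta_v\|\le1/2$, and it is trivial otherwise. Also, $\frac12\mu_1\bar t\,\|P_{\mathcal C}\Delta_v\|^2=R_1\|P_{\mathcal C}z_v\|^2$.

Consider the contribution of $\mathcal C$ to $t\,\mathrm{reg}(t+1)$. By (5) and (8), its part on $\Omega$ differs from $R_1\mathbb E[\|Z^*_{\mathcal C}P_{\mathcal C}\|_F^2\mathbb 1_\Omega]$ by $\lesssim(1+\chi_{\mathcal C})\sqrt{\ell/\bar t}$. Its part on $\Omega^c$ is $\lesssim\bar t\,\mathbb P(\Omega^c)\lesssim1/\bar t$. By Cauchy–Schwarz, $\mathbb E[\|Z^*_{\mathcal C}\|_F^2\mathbb 1_{\Omega^c}]\lesssim1/\bar t$ as well. Summing over clusters proves the first bound.

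For the second bound, divide by $t$ and sum over $N\le t<T$. The first $N$ rounds cost at most $2N$, and $R_1N_{\rm eff}\lesssim N$. It remains to use
$$\sum_{N\le t<T}\frac1t=\log\bar T+O(1),\qquad \sum_{t\ge N}\frac1t\sqrt{\ell/\bar t}\le C.$$

Finally, $x\mapsto1/\|x-\theta_u\|$ is superharmonic for $d\ge3$. Its mean on the unit sphere is therefore at most its value at the origin, which is one. Under Assumption 3 this gives $\mathbb E\chi\le ND$, and the averaged bounds follow. $\square$

### B.2 The cost of the boundary (Theorem 2 and Corollary 1)

**Decomposition.** Fix $\mathcal C$ and condition on $\theta=\theta_{\mathcal C}$. For each other cluster, write $\theta_{\mathcal C'}=\zeta\theta+\sqrt{1-\zeta^2}\,\omega$. The unit vector $\omega$ is uniform in $\theta^\perp$ and independent of $\zeta$. With $\nu=\mathbb E\sqrt{1-\zeta}$,

$$\sqrt2\,\frac{\theta-\theta_{\mathcal C'}}{\|\theta-\theta_{\mathcal C'}\|}=\nu\theta-\xi_{\mathcal C'},\qquad \xi_{\mathcal C'}:=\sqrt{1+\zeta}\,\omega-\big(\sqrt{1-\zeta}-\nu\big)\theta .$$

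Since $|\sqrt{1-\zeta}-1|\le|\zeta|$, the variable $\sqrt{1-\zeta}-\nu$ has variance $1-\nu^2\le1/d$ and variance proxy $C/d$.

Let $\Xi$ have as rows the vectors $g_v$, followed by the vectors $\xi_{\mathcal C'}$. Then

$$G_{\mathcal C}-\lambda F_{\mathcal C}=M\Xi-\tfrac{\lambda\nu}{\sqrt2}\,W\mathbf 1\theta^\top. \tag{9}$$

The rows of $\Xi$ are independent and centred. Each has second moment exactly one in $\theta^\perp$, and at most $\rho/(d-1)$ along $\theta$. In particular, $\mathbb E\,\Xi P\Xi^\top=I$.

**Lower bound.** Multiply Lemma 1(a) on the right by $P$. By (9), $Z^*P=M\Xi P-\lambda B^\top UP$, and $UP$ is a flow. For a deterministic $\Phi$ with $\|\Phi\|_F\le1$,

$$\big(\mathbb E\|Z^*P\|_F^2\big)^{1/2}\ge\mathbb E\langle Z^*P,\Phi\Xi P\rangle\ge\langle M,\Phi\rangle-\lambda\,\mathbb E\|\Phi\Xi P\|_{\mathcal C}\ge\langle M,\Phi\rangle-\lambda\|\Phi\|_{\mathcal C}.$$

The first step is Cauchy–Schwarz, and the last is Jensen's inequality on each edge. Maximize over $\Phi$ and apply Lemma 2.

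**Concentration.** Append the row $-\nu\theta^\top$ to $\Xi$ to obtain $\Xi^+$. We claim that for every unit vector $h$ and every $x>0$,

$$\mathbb P\big(\|h^\top\Xi^+\|>1+C\sqrt{\rho x/d}\big)\le4e^{-x}. \tag{10}$$

Write $h=(h',h_0)$, where $h_0$ is the last entry. Given the variables $\zeta$, the component of $h^\top\Xi^+$ in $\theta^\perp$ has variance proxy $\varsigma^2/(d-1)$, where
$$\varsigma^2=\|h'\|^2+\sum_{\mathcal C'}h_{\mathcal C'}^2\zeta_{\mathcal C'}\le2\|h'\|^2 .$$
With probability at least $1-e^{-x}$, we also have $\varsigma^2\le\|h'\|^2(1+\sqrt{2x/d})$. By (F2), this component has norm at most $\|h'\|+C\sqrt{x/d}$ with probability at least $1-2e^{-x}$.

The component along $\theta$ is $-\nu h_0$ plus a centred variable with variance proxy $C\rho/d$. Its absolute value is at most $|h_0|+C\sqrt{\rho x/d}$ with probability at least $1-2e^{-x}$. Since $\|h'\|^2+h_0^2=1$, this proves (10).

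For a deterministic matrix $X$ and $d\ge\rho$, we now have

$$\mathbb E\|X\Xi^+\|_F^2\le\Big(1+\frac\rho{d-1}\Big)\|X\|_F^2,\qquad \mathbb E\|X\Xi^+\|_F^4\le C\|X\|_F^4. \tag{11}$$

The first bound follows from the second moments of the rows. The second follows from (10) and Minkowski's inequality.

**Upper bound.** The matrix $M^+\Xi^+$ differs from (9) by a multiple of $\mathbf 1\theta^\top$. By Lemma 1(c), $Z^*P=\mathcal Z_{\mathcal C}(M^+\Xi^+)P$.

Let the flow $U_0$ attain $\mathrm{Res}^+:=\mathrm{Res}_{\mathcal C}(M^+,\lambda/(1+\varepsilon))$. By (10) and a union bound over edges, $U_0\Xi^+/(1+\varepsilon)$ is a flow except with probability $4n^2e^{-\varepsilon^2d/(C\rho)}$. Apply Lemma 1(d) with this matrix when it is a flow, and with $U'=0$ otherwise. By (11) and Cauchy–Schwarz,

$$\mathbb E\|Z^*P\|_F^2\le\Big(1+\frac\rho{d-1}\Big)\mathrm{Res}^++Cn\|M^+\|_F^2\,e^{-\varepsilon^2d/(C\rho)} .$$

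We have $\|M^+\|_F^2\le n(1+\lambda^2b^2)$. Under the condition on $d$, the right side is thus at most $(1+\varepsilon/2)\mathrm{Res}^++\varepsilon/2$. Lemma 2 gives $\mathrm{Res}^+\ge1$, which completes the proof of Theorem 2. $\square$

**Proof of Corollary 1.** We have
$$\|JM\|_F^2=\|JM^+\|_F^2=1+\frac{\lambda^2}{2|\mathcal C|}\sum_{\mathcal C'\neq\mathcal C}w(\mathcal C,\mathcal C')^2 .$$
The lower bound follows from Theorem 2 and Lemma 2. Under the hypothesis on the rows, $U=\frac{1+\varepsilon}\lambda BL^\dagger M^+$ is a flow. Since $\mathcal C$ is connected, $B^\top BL^\dagger=Q$. This flow therefore leaves the residual $JM^+$. $\square$

### B.3 The threshold (Theorem 3)

**(i)** Each column of $W$ has at most one nonzero entry, and each row has $b$ ones. Hence $WW^\top=bI$ and $QW\mathbf 1=0$. Put
$$\psi(\lambda,b)=\mathrm{Res}\big(\sqrt{1+\lambda^2b/2}\;I,\ \lambda\big).$$
By Lemma 2, the bounds of Theorem 2 become

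$$\psi(\lambda,b)\le\frac{\overline N_{\rm eff}(\lambda)}k\le(1+\varepsilon)\,\psi\Big(\frac\lambda{1+\varepsilon},(1+\varepsilon)^2b\Big). \tag{12}$$

We show that $\min_\lambda\psi(\lambda,b)=n^*(\Gamma,b)$ for every real $b>0$. By Lemma 2,

$$\sqrt{\psi(\lambda,b)}=\max_{\|\Phi\|_F\le1,\ \operatorname{tr}\Phi\ge0}\ \sqrt{1+\lambda^2b/2}\,\operatorname{tr}\Phi-\lambda\|\Phi\|_\Gamma . \tag{13}$$

The expression is convex in $\lambda$ and concave in $\Phi$, so (F4) applies. Substitute $\lambda\sqrt{b/2}=\sinh z$. The infimum over $z\ge0$ equals $\big((\operatorname{tr}\Phi)^2-\frac2b\|\Phi\|_\Gamma^2\big)^{1/2}$ when the radicand is nonnegative, and $-\infty$ otherwise. Maximizing over $\Phi$ gives $\sqrt{n^*}$.

Lemma 2 also gives $\psi(\lambda,b)\ge1+\lambda^2b/2$. The infimum over $\lambda$ is therefore attained, and since $n^*\le n$, a minimizer has $\lambda^2b\le2n$. Choose $\lambda$ to minimize the right side of (12). The product $\lambda^2b$ is unchanged by the rescaling there, so $\lambda b\le\sqrt{2nb}$. The stated condition on $d$ thus implies the condition of Theorem 2.

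**(ii)** By the Rayleigh principle,

$$\Lambda(r,\tau)=\max_{(x,y)\ne0}\frac{(x+y)^2-x^2/\tau}{y^2+x^2/r}. \tag{14}$$

Since $\Gamma$ has $na/2$ edges, Cauchy–Schwarz gives $\|\Phi\|_\Gamma^2\le\frac{na}2\operatorname{tr}(\Phi^\top L\Phi)$.

Take $\Phi=yJ+xL^\dagger/\operatorname{tr}L^\dagger$. Then
$$\operatorname{tr}\Phi=x+y,\qquad \|\Phi\|_F^2=y^2+x^2/r,\qquad \tfrac2b\|\Phi\|_\Gamma^2\le x^2/\tau.$$
Hence $n^*\ge\Lambda(r,\tau)$. Setting $y=0$ in (14) gives $\Lambda(r,\tau)\ge r(1-1/\tau)$.

Next take $\Phi=(L+\kappa I)^{-1}$. Then $\operatorname{tr}(\Phi L\Phi)\le\operatorname{tr}\Phi$ and $\|\Phi\|_F^2\le\operatorname{tr}\Phi/\kappa$. This proves the second bound when its right side is positive, and otherwise there is nothing to prove.

**(iii)** By edge-transitivity, all rows of $BL^\dagger$ have the same norm. Their squared norms sum to $\operatorname{tr}L^\dagger$, so each equals $2/(ac)$. Let $\Phi$ attain $n^*$, and put $y=\operatorname{tr}(J\Phi)$ and $x=\operatorname{tr}(Q\Phi)=\langle BL^\dagger,B\Phi\rangle$. Then

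$$x^2\le\frac2{ac}\|\Phi\|_\Gamma^2,\qquad \|\Phi\|_F^2\ge y^2+\frac{x^2}{n-1},$$

where the second bound is Bessel's inequality for the orthogonal pair $J,Q$. The numerator defining $n^*$ is positive at $\Phi$, so (14) gives $n^*\le\Lambda(n-1,\tau)$. For $\tau<1$, we have $\max_x[(x+y)^2-x^2/\tau]=y^2/(1-\tau)$, and so $\Lambda\le1/(1-\tau)$. $\square$

Solving the $2\times2$ eigenvalue problem gives the behaviour of $\Lambda$ as $r\to\infty$:

$$\Lambda\to\frac1{1-\tau}\ \ (\tau<1),\qquad \Lambda\sim\sqrt r\ \ (\tau=1),\qquad \Lambda\sim r\Big(1-\frac1\tau\Big)\ \ (\tau>1). \tag{15}$$

### B.4 Lower bounds (Theorem 4 and Proposition 1)

**Proof of Theorem 4.** Include any internal randomness of the policy in the history. Fix $\mathcal C$ and $t\ge0$, and write $\theta=\theta_{\mathcal C}$. Let $\omega$ be the direction of $\mathbb E[\theta\mid\mathcal F_t]$, and put
$$\varphi=\mathbb E\langle\omega,\theta\rangle=\mathbb E\,\big\|\mathbb E[\theta\mid\mathcal F_t]\big\|.$$
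Given $m(t+1)\in\mathcal C$, the policy's expected reward is at most $\mu_1\varphi$, while the best arm earns $\mu_1$.

The posterior density of $\theta$ on the sphere is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_{i\le t,\ m(i)\in\mathcal C}\big(y(i)-\langle\theta,x(i)\rangle\big)^2\Big).$$
At the true $\theta$, the spherical gradient of its logarithm is $\sigma^{-2}PS$, where $S=\sum\eta(i)x(i)$ over the same rounds. We have $\mathbb E\|S\|^2=\sigma^2t|\mathcal C|/N$.

The tangent field $\theta\mapsto P\omega$ has divergence $-(d-1)\langle\omega,\theta\rangle$, and $\mathbb E\|P\omega\|^2\le1-\varphi^2$. Integrating by parts under the posterior and applying Cauchy–Schwarz,

$$(d-1)\varphi=\sigma^{-2}\,\mathbb E\langle P\omega,S\rangle\le\sigma^{-1}\sqrt{(1-\varphi^2)\,t|\mathcal C|/N}.$$

Put $t_{\mathcal C}=N\sigma^2(d-1)^2/|\mathcal C|$. Rearranging gives
$$1-\varphi\ge\frac{1-\varphi^2}2\ge\frac{t_{\mathcal C}}{2(t+t_{\mathcal C})}.$$
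So $\mathcal C$ contributes at least $(1-\mu_2)R_1/(t+t_{\mathcal C})$ to the regret of round $t+1$. Sum over $0\le t<T$ and over clusters. $\square$

**Proof of Proposition 1.** Put $x=\lambda a/\sqrt2$. The lower bound of Appendix B.2, together with $\Phi=I/\sqrt n$ in (13), gives $\mathbb E\|Z^*P\|_F^2\ge n(1-x)_+^2$.

Now sum the rows in Lemma 1(a) and pair the result with $\theta$. By (9),
$$\rho\,\mathbb E\sum_v\langle z_v^*,\theta\rangle=-\frac{\lambda\nu nb}{\sqrt2}.$$
Jensen's inequality and $\nu^2\ge1/2$ give $\mathbb E\|Z^*\theta\|^2\ge nAx^2$, where $A=b^2/(2\rho^2a^2)$. Finally, $(1-x)_+^2+Ax^2\ge A/(1+A)$. $\square$

### B.5 The examples (Corollaries 2–4)

**Cliques.** Here $L=nQ$, so $a=r=n-1$ and $c=n^2/(n-1)$. Parts (ii) and (iii) of Theorem 3 coincide, and (15) gives the table. $\square$

**Lattices.** The torus is edge-transitive, with $a=2j$. Its Laplacian eigenvalues are the values of $E(\vartheta)=\sum_{i\le j}(2-2\cos\vartheta_i)$ on a regular grid in $[-\pi,\pi)^j$. With the normalized Lebesgue measure, the Green function formula reads
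$$\int E^{-1}=\frac1{2j(1-\pi_j)}=\frac a{b_j}\in(0,\infty].$$

Suppose that $b<b_j$, so that $j\ge3$. The Riemann sums $1/c=\operatorname{tr}L^\dagger/n$ then converge to this integral, because $E(\vartheta)\asymp\|\vartheta\|^2$. Hence $\tau\to b/b_j<1$, and Theorem 3(iii) applies.

Suppose that $b>b_j$. Monotone convergence provides $\kappa>0$ with $\int(E+\kappa)^{-1}>a/b$. Since $\operatorname{tr}(L+\kappa I)^{-1}/n$ converges to this integral, Theorem 3(ii) gives $n^*=\Omega(n)$. $\square$

**Stochastic block model.** We have $\mathbb EL_{\mathcal C}=\bar aQ$. Apply (F3) on $\mathbf 1^\perp$. With probability at least $1-Ne^{-\bar a/16}\to1$, every cluster is connected and has spectral gap at least $\bar a/2$. Each row $h$ of $BL^\dagger$ then satisfies $h\perp\mathbf 1$ and $\|h\|\le2\sqrt2/\bar a$.

Condition on the edges inside clusters. Writing $\mathcal C(u)$ for the cluster of $u$, we have

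$$h^\top[\,W,\ QW\mathbf 1\,]=\sum_{v\in\mathcal C,\ u\notin\mathcal C}h_v\,(w_{uv}-q)\,\big(e_{\mathcal C(u)}^\top,\ 1\big).$$

The terms are independent and centred. They have norm at most $\sqrt2\|h\|$ and total variance at most $2\bar b\|h\|^2$. By (F3) and a union bound over at most $N^2$ rows, with probability tending to one all these sums have norm at most
$$C\big(\sqrt{\bar b\log N}+\log N\big)/\bar a=o(1).$$
For $\lambda=8/\bar a$, this gives $\|h^\top M^+\|\le2\sqrt2/\bar a+o(\lambda)\le\lambda/2$ for large $N$.

Corollary 1 therefore applies for every fixed $\varepsilon\in(0,1]$. The boundary term in that corollary has expectation at most
$$\frac{32\,k\,\bar b\,(1+qn^2)}{\bar a^2}=o(k).$$
Markov's inequality completes the proof. $\square$

## C Limitations

The polynomial $\Pi$ is not optimized. The per-round formula becomes accurate after polynomially many visits per user, but our cumulative error term is dominated by $\log\bar T$ only at very long horizons.

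The negative side of the threshold concerns Algorithm 1 with $\alpha(t)\propto t^{-1/2}$. It is not an information-theoretic barrier. The best $\lambda$ depends on $\Gamma$ and $b$, though not on the partition. The two bounds of Theorem 2 need not meet when boundary weights vary within a cluster.

The positive results use the isotropy of the preferences. For a fixed $\Theta$, summing the rows in Lemma 1(a) gives
$$N_{\rm eff}\ge k+\lambda^2\sum_{\mathcal C}\frac1{|\mathcal C|}\Big\|P_{\mathcal C}\sum_{v\in\mathcal C}f_v\Big\|^2,$$
so wrong edges that all pull in the same transverse direction remain costly. We report no simulations.
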